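# Error Bounds for Semi-supervised Imputation via a Stability Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Lan, Chen, Zou and Tsai (2022) is a Bernstein-type bound for the average error of semi-supervised imputation. Its constants are allowed to depend on the deviation level, and we observe that the theorem as stated therefore has a one-line proof. The consistency claim drawn from it needs constants that are free of the deviation level and the sample size. We show that this stronger reading is false: the imputation can be inconsistent even when the data are missing completely at random. We then give short proofs of what remains true. Under explicit regularity conditions, the bound holds with uniform constants around the median. It also holds around zero, above a threshold whose order cannot be improved in general, when each missing pattern has a unique smallest overlap with the others. The proofs apply to any number of covariates and use no Taylor expansion.

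**KEY WORDS**: Block-wise Missing; Bounded Differences; Counterexample; Semi-supervised Imputation; Stability

## 1. INTRODUCTION

Graph-based learning fills in an unknown label by averaging over similar subjects, labelled or not (Zhu et al., 2003). Lan et al. (2022), hereafter LCZT, turned this idea into semi-supervised imputation (SSI) for covariates with high missing rates. Let $T_n$ be the average imputation error over the missing entries of one covariate. Theorem 1 of LCZT asserts, under their Conditions (C1)–(C6), that for any given $\delta>0$ there are finite positive constants $C_1$ and $C_2$ with

$$
P\Big(|T_n|>\frac{\delta}{n}\Big)\le 6\exp\Big(-\frac12\,\frac{\delta^2}{C_1n+C_2\delta}\Big). \tag{1.1}
$$

Their proof, the only one we know of, is written for two covariates and expands the kernel sums pattern by pattern. It builds on Du et al. (2017), who established consistency when the unlabelled subjects are a vanishing fraction of the sample. Related results include Cheng (1994) on kernel imputation of a mean and Calder et al. (2020) on convergence rates for Laplacian learning.

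The order of the quantifiers in (1.1) is decisive. We call (1.1) *uniform* if one pair $(C_1,C_2)$ works for all $n$ and $\delta$. Our findings are threefold.

First, the theorem exactly as stated has a one-line proof, which also shows that the statement carries no information about SSI. Second, the uniform version and the consistency claim that LCZT draw from (1.1) both fail. The two kernel requirements in LCZT are incompatible, and our counterexamples apply whichever one is retained. Third, corrected uniform bounds follow from one stability property: replacing $s$ subjects of a typical sample by arbitrary ones moves $T_n$ by $O(s/n)$. These bounds need some assumptions beyond (C1)–(C6), which Appendix A identifies.

Deriving concentration from stability is a known technique (Bousquet and Elisseeff, 2002), and it has been used for transductive learning (Cortes et al., 2008). Versions requiring stability only on a likely event appear in Kutin and Niyogi (2002), Combes (2015) and Warnke (2016). We use the classical blowing-up argument (Marton, 1986; McDiarmid, 1989; Talagrand, 1995). The step specific to SSI is the stability estimate itself.

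Section 2 gives the bounds, Section 3 gives the counterexamples, and Section 4 concludes. The conditions and the remaining proofs are in the supplementary material.

## 2. ERROR BOUNDS FOR SEMI-SUPERVISED IMPUTATION

We first treat the theorem as stated and then turn to uniform constants.

### *2.1. The bound as stated*

Subject $i$ is $Z_i=(Y_i,X_i,D_i)$, where $Y_i$ is the response, $X_i\in\mathbb R^p$ is the covariate vector, and the pattern $D_i\subset\{1,\dots,p\}$ lists the observed covariates. For $z=(y,x,A)$ and $z'=(y',x',B)$, the SSI weight is

$$
a(z,z')=K\Big(\frac{y-y'}{h_1}\Big)\prod_{k\in A\cap B}K\Big(\frac{x_k-x_k'}{h_2}\Big).
$$

Write $a_{il}=a(Z_i,Z_l)$, $d_i=\sum_{l=1}^n a_{il}$ and $w_{il}=a_{il}/d_i$. Fix a covariate $j$, and set $\mathcal S_0=\{i:j\notin D_i\}$ and $\mathcal S_1=\{i:j\in D_i\}$. Let $W_{00}$ and $W_{01}$ be the blocks of $(w_{il})$ with rows in $\mathcal S_0$ and columns in $\mathcal S_0$ and $\mathcal S_1$, respectively. The imputation and its average error are

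$$
\hat X_{\mathcal S_0j}=(I-W_{00})^{-1}W_{01}X_{\mathcal S_1j},\qquad
T_n=\frac1{|\mathcal S_0|}\sum_{i\in\mathcal S_0}(\hat X_{ij}-X_{ij}), \tag{2.1}
$$

with $T_n=0$ if $\mathcal S_0$ is empty.

**Theorem 1** (Theorem 1 of LCZT)**.** *For any given $\delta>0$, there are finite positive constants $C_1$ and $C_2$ such that (1.1) holds for every $n$ and every $j$.*

*Proof.* Take $C_1=1$ and $C_2=\delta$. The right side of (1.1) is then at least $6e^{-1/2}>1$. ∎

No condition is used, and the same line proves Theorem 2 of LCZT on discrete covariates. To deduce $T_n\to_p0$, however, one must take $\delta=n\varepsilon$ while holding the constants fixed. This leads to the uniform version.

### *2.2. Bounds with uniform constants*

A bound for all $n$ and $\delta$ requires SSI to be defined on every sample. For $K\ge0$ with $K(0)>0$, we read $(I-W_{00})^{-1}W_{01}$ as $\sum_{k\ge0}W_{00}^kW_{01}$. This series has nonnegative entries and row sums at most one, because $\sum_{k<m}W_{00}^kW_{01}\mathbf 1=\mathbf 1-W_{00}^m\mathbf 1$. It agrees with (2.1) whenever the inverse exists.

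Put $u_i=\hat X_{ij}$ on $\mathcal S_0$ and $u_i=X_{ij}$ on $\mathcal S_1$. On every sample,

$$
\sum_{l=1}^n a_{il}(u_i-u_l)=0\quad(i\in\mathcal S_0),\qquad \max_i|u_i|\le\max_i|X_{ij}|. \tag{2.2}
$$

**Theorem 2.** *Suppose that Conditions (H1)–(H3) of Appendix A hold, and let $\mu_n$ be a median of $T_n$. There is a constant $C_0$ such that, for all $n\ge1$ and $\delta>0$,*

$$
P\Big(|T_n-\mu_n|>\frac\delta n\Big)\le6\exp\Big(-\frac{\delta^2}{2C_0n}\Big).
$$

Theorem 2 assumes neither smoothness nor an ignorable missing mechanism. It reduces the uniform version of (1.1) to locating $\mu_n$.

Let $\mathcal D$ be the family of possible patterns. For $A\in\mathcal D$ with $j\notin A$, put $r_A=\min_{B\in\mathcal D}|A\cap B|$, and call the minimizing patterns $B$ the *donors* of $A$. Each shared covariate multiplies the total weight of a pattern by a factor of order $h_2$, so the donors receive almost all of the weight. Define

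$$
N_A=nh_1h_2^{r_A},\qquad N=\min_{A\not\ni j}N_A,\qquad \rho_n=h_1+h_2+1/N .
$$

**Theorem 3.** *Suppose that Conditions (H1)–(H4) hold. There are constants $C_1$ and $C_3$ such that, for all $n\ge1$ and $\delta\ge C_3n\rho_n$,*

$$
P\Big(|T_n|>\frac\delta n\Big)\le6\exp\Big(-\frac{\delta^2}{2C_1n}\Big). \tag{2.3}
$$

*If $\rho_n=O(n^{-1/2})$, then $C_1$ can be chosen so that (2.3) holds for all $n\ge1$ and $\delta>0$.*

Inequality (2.3) implies (1.1) for every $C_2>0$. Since $\rho_n\to0$, taking $\delta=n\varepsilon$ gives consistency at an exponential rate. If the conditions hold for several covariates, the largest of their constants serves for all of them.

**Remark 1:** The proof in LCZT treats $p=2$ with patterns $\{1\}$, $\{2\}$ and $\{1,2\}$. Here each incomplete pattern has a single donor, its complement. Choosing $h_1=h_2=n^{-1/2}$ gives $\rho_n=3n^{-1/2}$, so Theorem 3 yields the uniform version of (1.1) for this design. These bandwidths are smaller than (C2) permits. Section 3 shows that the uniform version can fail for this design with the bandwidths of (C2).

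## 3. COUNTEREXAMPLES

LCZT take $K$ to be a probability density. They also require it to have order $b>d_0+1/2$, where $d_0=1+\max_i|D_i\cap D_{i+1}|$. When $d_0\ge2$, this forces a probability density to have zero second moment, so one of the two requirements must be dropped. To cover both choices, we let $K$ be either any probability density satisfying the kernel bounds in (H2), or the Lipschitz fourth-order kernel

$$
K_4(t)=\tfrac{15}{32}(3-10t^2+7t^4)\,I(|t|\le1).
$$

Let $Y$, $X_3$ and the pair $(X_1,X_2)$ be mutually independent. Take $Y$ and $X_3$ uniform on $[-1,1]$, and give $(X_1,X_2)$ the density

$$
\frac14\Big(1+\frac{x_2}2+\frac{x_1x_2}3\Big),\qquad (x_1,x_2)\in[-1,1]^2 .
$$

Set $j=1$ and $h_1=h_2=h=n^{-1/7}$. Subjects are iid, and each pattern is drawn uniformly and independently of $(Y,X)$ from one of two lists.

- **Design I:** $p=3$, with patterns $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$.
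- **Design II:** $p=2$ (discard $X_3$), with patterns $\{1\}$, $\{2\}$ and $\{1,2\}$.

**Theorem 4.** *Both designs satisfy (C1), (C3)–(C6) and the bandwidth requirements of (C2), with $b=4$. When $K=K_4$, they satisfy all of (C2). For either choice of kernel,*

$$
T_n\to_p\beta:=\frac{4\log(5/3)-2}{9}>0\ \text{ in Design I},\qquad
\frac{T_n}{h}\to_p\frac1{108}\ \text{ in Design II}.
$$

Take $\delta=n\beta/2$ in Design I and $\delta=nh/216$ in Design II. The left side of (1.1) then tends to one, while the right side tends to zero for any fixed $C_1$ and $C_2$. Hence the uniform version fails in both designs.

Design I also refutes consistency and shows that (H4)(i) cannot be omitted from Theorem 3. With a nonnegative kernel, Design II satisfies (H1)–(H4) and $\rho_n\asymp h$. It thus shows that the threshold $n\rho_n$ has the right order.

**Remark 2:** The last step of the proof in LCZT applies Bernstein's inequality to terms $a_i\{E(X_1|Y_i)-X_{i1}\}$. Their weight $a_i$ depends on $X_{i2}$ as well as $Y_i$, so these terms need not have mean zero. The bias in Design I has the same origin: SSI mixes two regressions with weights that depend on the variables of both.

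## 4. CONCLUDING REMARKS

The main theorem of LCZT holds as stated for an elementary reason, while its uniform version does not hold. The obstacle is bias, since the fluctuations of $T_n$ are sub-Gaussian at the rate $n^{-1/2}$ under (H1)–(H3). Two questions seem worth further study. The first is whether Theorem 2 survives without (H3), when missing subjects keep a non-negligible share of the weight. The second is whether normalizing the weights within each pattern gives a method for which (H4)(i) is unnecessary.

## SUPPLEMENTARY MATERIAL

Appendix A lists the conditions, and Appendices B, C and D prove Theorems 2, 3 and 4. No constant below depends on $n$ or $\delta$.

### *Appendix A: Technical Conditions*

**(H1)** The subjects are iid, and $(Y,X)$ lies in a product $Q$ of compact intervals. Each pattern in $\mathcal D$ has positive probability, and at least one omits $j$. For all $A,B\in\mathcal D$, the density of $(Y,X_{A\cap B})$ given $D=B$ lies between two positive constants on the corresponding projection of $Q$.

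**(H2)** There are positive constants $k_0,k_1,t_0$ such that $k_0I(|t|\le t_0)\le K(t)\le k_1(1+|t|)^{-3}$. The bandwidths tend to zero, both are at least $1/n$, and $N/\log n\to\infty$.

**(H3)** Conditionally on $i\in\mathcal S_0$, we have $\sum_{l\in\mathcal S_1}w_{il}\to_p1$.

**(H4)** For each pattern $A$ omitting $j$:

(i) all donors $B$ of $A$ have the same overlap $O=A\cap B$;

(ii) $E(X_j\mid Y,X_O,D)=m_O(Y,X_O)$ for a Lipschitz function $m_O$.

Condition (H3) is (C4) of LCZT, and the bandwidth requirements in (H2) are weaker than those in (C2). Condition (H4)(ii) follows from (C1) and (C6). Here smoothness is understood on the support, and the pattern and covariate in (C6) belong to the same subject, as in the proof in LCZT.

The remaining requirements are additions. The proof in LCZT invokes two-sided density bounds like those in (H1), although their conditions list neither these bounds nor a rectangular support. The kernel bounds in (H2) admit the Gaussian kernel and every continuous, compactly supported density with $K(0)>0$. Condition (H4)(i) is new.

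### *Appendix B: Proof of Theorem 2*

The weights $a_{il}$ with $i\in\mathcal S_0$ do not involve covariate $j$. In Appendices B and C, we may therefore rescale that covariate so that $|x_j|\le1/2$ on $Q$. Then (2.2) gives $|u_i|\le1/2$ and $|T_n|\le1$. A sample is a point of $\Omega^n$, where $\Omega=Q\times\mathcal D$.

**Step 1: Counting neighbors.** We claim that there are a constant $L\ge1$ and events $E_n$ with $P(E_n)\to1$ on which the following holds. We have $|\mathcal S_0|\ge n/L$, and for all $A,B\in\mathcal D$ and all $z\in\Omega$ with pattern $A$,

$$
\sum_{l:D_l=B}\{a(z,Z_l)+a(Z_l,z)\}\le L\big(nh_1h_2^{|A\cap B|}+\log n\big), \tag{B.1}
$$

$$
\sum_{l:D_l=B}a(z,Z_l)\ge N_A/L\quad\text{if } j\notin A\text{ and }B\text{ is a donor of }A. \tag{B.2}
$$

For large $n$, cut the range of $(Y,X_{A\cap B})$ into a grid whose side in each coordinate is between $t_0/2$ and $t_0$ times the corresponding bandwidth. There are $O(n^{p+1})$ cells. The number $G$ of subjects with pattern $B$ in a given cell is binomial with mean $\lambda\asymp nh_1h_2^{|A\cap B|}$.

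Chernoff's bounds give $P(G\ge2\lambda+t)\le e^{-t}$ and $P(G\le\lambda/2)\le e^{-\lambda/8}$. Thus, with probability tending to one, every cell has $G\le2\lambda+(p+2)\log n$. In the donor case, every cell also has $G\ge\lambda/2$, because $N/\log n\to\infty$.

The cell containing $z$ yields (B.2). Summing the upper bound on $K$ over the cells yields (B.1), since $\sum_{m\ge0}(1+mt_0/2)^{-3}<\infty$. The bound on $|\mathcal S_0|$ follows from the law of large numbers. This proves the claim.

On $E_n$, a subject $i\in\mathcal S_0$ with pattern $A$ has $d_i\asymp N_A$, and each donor of $A$ receives a share of its weight that is bounded away from zero. Hence (H3) forces **every donor to contain $j$**. For any $z\in\Omega$ with pattern $B$, (B.1) and (B.2) give

$$
\sum_{i\in\mathcal S_0}\frac{a(Z_i,z)}{d_i}\le L^2\sum_{A\not\ni j}\Big(h_2^{|A\cap B|-r_A}+\frac{\log n}{N}\Big).
$$

If $j\notin B$, then $B$ is not a donor and every exponent on the right is at least one. Put $\Lambda=2L^2|\mathcal D|$. For large $n$, we obtain on $E_n$

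$$
\sup_{z\in\Omega}\sum_{i\in\mathcal S_0}\frac{a(Z_i,z)}{d_i}\le\Lambda,\qquad
\max_{l\in\mathcal S_0}\sum_{i\in\mathcal S_0}w_{il}\le\frac12 . \tag{B.3}
$$

**Step 2: Stability.** Take a sample in $E_n$, and replace the subjects in a set $J$ of size $s$ by arbitrary points of $\Omega$. Use primes for the new sample, and put $e_l=u_l-u_l'$. Then $|e_l|\le1$ for all $l$, and $e_l=0$ on $\mathcal S_1\setminus J$.

For $i\in\mathcal S_0\setminus J$, equation (2.2) holds in both samples, and $a_{il}=a_{il}'$ unless $l\in J$. Subtracting the two equations gives

$$
d_ie_i=\sum_{l=1}^na_{il}e_l+\sum_{l\in J}(a_{il}-a_{il}')(u_l'-u_i').
$$

Therefore,

$$
|e_i|\le\sum_{l\in\mathcal S_0\setminus J}w_{il}|e_l|+\sum_{l\in J}\frac{2a(Z_i,Z_l)+a(Z_i,Z_l')}{d_i}.
$$

Let $\Delta=\sum_{i\in\mathcal S_0\setminus J}|e_i|$. Summing over $i$ and using (B.3), we get $\Delta\le\Delta/2+3\Lambda s$, so $\Delta\le6\Lambda s$.

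The total error $F=\sum_{l=1}^n(u_l-X_{lj})=|\mathcal S_0|T_n$ thus satisfies $|F-F'|\le(6\Lambda+2)s$. Since $|\mathcal S_0|(T_n-T_n')=F-F'+(|\mathcal S_0'|-|\mathcal S_0|)T_n'$, it follows that

$$
|T_n-T_n'|\le\gamma s/n,\qquad \gamma=L(6\Lambda+3). \tag{B.4}
$$

The new sample is not required to lie in $E_n$. For this reason, $P(E_n^c)$ will not appear in the final bound.

**Step 3: Concentration.** McDiarmid's (1989) inequality concerns a measurable function $f$ of $n$ independent variables that changes by at most one when a single variable changes. It states that $P(f-Ef\ge t)$ and $P(f-Ef\le-t)$ are each at most $e^{-2t^2/n}$ for $t\ge0$.

Suppose that every sample in an event $U$ differs from every sample in an event $V$ in at least $s$ subjects. Applying the inequality to the Hamming distance $f$ from $U$ gives

$$
P(U)P(V)\le\exp\Big\{-\frac{2(Ef)^2+2(s-Ef)_+^2}{n}\Big\}\le e^{-s^2/n}. \tag{B.5}
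$$

By inner regularity it suffices here to consider compact $U$, for which $f$ is measurable.

Choose $n_0$ so that (B.4) holds and $P(E_n)\ge5/6$ for $n\ge n_0$. For such $n$, take $U=E_n\cap\{T_n\le\mu_n\}$ and $V=\{T_n>\mu_n+\delta/n\}$. Then $P(U)\ge1/3$, and (B.4) allows $s=\delta/\gamma$ in (B.5). Hence $P(V)\le3\exp\{-\delta^2/(\gamma^2n)\}$. The lower tail is symmetric, so the theorem holds for $n\ge n_0$ whenever $C_0\ge\gamma^2/2$.

For $n<n_0$, the probability in the theorem is zero unless $\delta\le2n$. In that range the bound exceeds one whenever $C_0\ge2n_0$. ∎

### *Appendix C: Proof of Theorem 3*

We first show that $T_n=O_p(n^{-1/2}+\rho_n)$. The noise terms are grouped by the observed subject that contributes them, as in the analysis of matching estimators by Abadie and Imbens (2006).

Fix a pattern $A$ omitting $j$, and let $O$ be as in (H4). Write $V_l=(Y_l,X_{l,O})$, $m_l=m_O(V_l)$ and $\xi_l=X_{lj}-m_l$. Let $I_A$ be the set of subjects with pattern $A$, and let $M\subset\mathcal S_1$ be the set of subjects whose patterns are donors of $A$. For $i\in I_A$ and $l\in M$, define, with $0/0=0$,

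$$
v_{il}=\frac{a_{il}}{\sum_{k\in M}a_{ik}},\qquad
\tilde u_i=\sum_{l\in M}v_{il}X_{lj},\qquad
\kappa_l=\sum_{i\in I_A}v_{il}.
$$

On $E_n$, these denominators are at least $N_A/L$ by (B.2), and $\kappa_l\le2L^2$ for large $n$ by (B.1). Moreover, (2.2) gives $u_i-\tilde u_i=\sum_{l\notin M}w_{il}(u_l-\tilde u_i)$. Consequently, on $E_n$,

$$
\Big|\sum_{i\in I_A}(u_i-X_{ij})\Big|\le
\Big|\sum_{l\in M}\min(\kappa_l,2L^2)\xi_l-\sum_{i\in I_A}\xi_i\Big|
+\frac L{N_A}\sum_{i\in I_A}\Big(\sum_{l\in M}a_{il}|m_l-m_i|+\sum_{l\notin M}a_{il}\Big).
$$

We bound the moments of the right side without conditioning on $E_n$.

Given all the pairs $(V_l,D_l)$, the coefficients in the first term are fixed. The $\xi_l$ are then independent, bounded by one, and centered by (H4)(ii). The first term therefore has second moment $O(n)$.

For the second term, we use the upper density bound, the Lipschitz property of $m_O$, and $\int(1+|t|)K(t)\,dt<\infty$. A pair $i\ne l$ contributes $O\{h_1h_2^{r_A}(h_1+h_2)\}$ in expectation to the sum over $M$. It contributes $O(h_1h_2^{r_A+1})$ to the other sum, because non-donors have larger overlaps with $A$. Each diagonal term $a_{ii}$ is $O(1)$. The second term thus has expectation $O(n\rho_n)$.

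Summing over $A$ and using $|\mathcal S_0|\ge n/L$ on $E_n$ gives $T_n=O_p(n^{-1/2}+\rho_n)$. Hence $|\mu_n|\le R(n^{-1/2}+\rho_n)$ for some constant $R$ and all $n$.

Set $C_3=4R$ and $C_1=\max(4C_0,8R^2)$, and let $\delta\ge C_3n\rho_n$. If $\delta\ge4R\sqrt n$, then $|\mu_n|\le\delta/(2n)$, and Theorem 2 at $\delta/2$ gives (2.3). Otherwise, the right side of (2.3) is at least $6/e>1$.

Finally, if $\rho_n=O(n^{-1/2})$, every $\delta<C_3n\rho_n$ is at most a constant times $\sqrt n$. Enlarging $C_1$ makes the right side exceed one for these values too. ∎

### *Appendix D: Proof of Theorem 4*

**The conditions.** On their supports, the densities are positive polynomials and the conditional means are smooth. The pattern probabilities are constant. Since $d_0\le3$, Condition (C1) holds with $b=4$.

The bandwidth requirements of (C2) follow from $nh^6\to\infty$ and $nh^8\to0$. The kernel $K_4$ is even, Lipschitz and compactly supported, with $\int K_4=1$, $\int t^2K_4=0$ and $\int t^4K_4=-1/21$.

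Each covariate is observed with probability $2/3$, which gives (C3). The joint density is bounded below on a cube, so the difference of two independent copies has density bounded below near zero, which is (C5). Condition (C6) holds because the patterns are independent of the data. We verify (C4) below.

**The kernel sums.** For $x\in[-1,1]$, let $\theta(x)=h^{-1}\int_{-1}^1K\{(x-v)/h\}\,dv$. This function tends to one at interior points. For small $h$, it lies between two positive constants. For nonnegative $K$ this follows from (H2). For $K_4$ we have $\theta\ge1/2$, because $\int_0^1K_4=1/2$ and

$$
\int_0^tK_4=\tfrac{15}{32}\,t\big(3-\tfrac{10}3t^2+\tfrac75t^4\big)\ge0\qquad(0\le t\le1).
$$

For any Lipschitz function $\psi$, uniformly in $x$,

$$
h^{-1}\int_{-1}^1K\{(x-v)/h\}\psi(v)\,dv=\theta(x)\psi(x)+O(h). \tag{D.1}
$$

The density of $X_2$ is $f(x)=(2+x)/4$. Direct integration gives $f(x)E(X_1|X_2=x)=x/18$, $EX_1=0$ and $EX_2=1/6$.

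Given $Z_i$, consider the sums over $l\ne i$ of $I(D_l=B)$ times $a_{il}$, $|a_{il}|$ or $a_{il}X_{l1}$. Their terms are independent and bounded. By McDiarmid's inequality and a union bound, with probability tending to one all these sums are within $O(\sqrt{n\log n})=o(nh^3)$ of their conditional means, simultaneously in $i$ and $B$. We work on this event, and all error terms below are uniform in $i\in\mathcal S_0$.

By (D.1),

$$
d_i=\begin{cases}
\dfrac{nh^2}6\,\theta(Y_i)\{\theta(X_{i2})f(X_{i2})+\theta(X_{i3})/2+o(1)\}&\text{in Design I},\\[2mm]
\dfrac{nh}6\,\theta(Y_i)\{1+o(1)\}&\text{in Design II}.
\end{cases}
$$

In both designs,

$$
\sum_{l\in\mathcal S_1}a_{il}X_{l1}=\frac{nh^2}6\,\theta(Y_i)\{\theta(X_{i2})X_{i2}/18+o(1)\}.
$$

The leading term comes from pattern $\{1,2\}$. The other pattern containing covariate 1 contributes conditional mean exactly zero, since $X_1$ is centered and independent of $(Y,X_3)$.

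Furthermore, $\sum_{l\in\mathcal S_0}|a_{il}|$ is $O(nh^3)$ in Design I and $O(nh^2)$ in Design II. The absolute row sums of $W_{00}$ are therefore $O(h)$. This proves (C4) for $j=1$, and the same orders of magnitude prove it for the other covariates. It also shows that $I-W_{00}$ is invertible, with $\|(I-W_{00})^{-1}-I\|_\infty=O(h)$.

**Design I.** The preceding estimates yield

$$
\hat X_{i1}=\frac{\theta(X_{i2})X_{i2}/18}{\theta(X_{i2})f(X_{i2})+\theta(X_{i3})/2}+o(1).
$$

The ratio is bounded and converges almost surely to $2X_{i2}/\{9(4+X_{i2})\}$. Dominated convergence, the law of large numbers and $EX_1=0$ now give

$$
T_n\to_p\frac1{18}\int_{-1}^1\frac{x(2+x)}{4+x}\,dx
=\frac1{18}\int_{-1}^1\Big(x-2+\frac8{4+x}\Big)dx
=\frac{4\log(5/3)-2}9 .
$$

This limit is positive because $25/9>e$.

**Design II.** The same estimates yield $\hat X_{i1}=h\{\theta(X_{i2})X_{i2}/18+o(1)\}$. The average of $X_{i1}$ over $\mathcal S_0$ is $O_p(n^{-1/2})=o_p(h)$. Hence $T_n/h\to_pEX_2/18=1/108$. ∎
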